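# Submodular Meta-Learning for Every Task: The Exact Cost of Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much personalization submodular meta-learning needs in order to work on every task. In the framework of Adibi, Mokhtari and Hassani, an initial set is learned from training tasks and is completed by a few task-specific elements at test time. Its known guarantees concern the average task. Suppose that some unknown initial set brings each of $m$ monotone submodular tasks within $d$ elements of its target value. For $\theta\in(0,1)$, we show that giving every task a fraction $1-e^{-\theta}$ of its target takes, to leading order,

$$\theta d+\frac{\ln m}{z}\quad\text{task-specific elements, where } z>0 \text{ solves } 1-e^{-z}=\theta z .$$

A deterministic greedy algorithm attains this bound. No polynomial-time value-oracle algorithm improves it by any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same law holds for unseen tasks, with $m$ replaced by the inverse of the failure probability. As a consequence, we obtain the exact approximation threshold of task-robust submodular meta-learning as a function of the test-time budget. It rises from $0$ to $1-1/e$. For an arbitrary task distribution, we also show that the expected number of test-time greedy rounds can be kept within an additive $O(1/(1-\theta))$ of the expected distance to the best initial set.

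## 1 Introduction

Meta-learning spends computation on past tasks so that a new task can be solved in a few steps. In Model-Agnostic Meta-Learning (MAML) [2], these are gradient steps from a learned initial point. Adibi, Mokhtari and Hassani [1] introduced a discrete counterpart. Each task asks for $k$ elements that maximize a monotone submodular function. Of these, $l$ are chosen during training, and $r=k-l$ are added by greedy rounds once the task is revealed. The question behind their work is how the quality obtained on a new task trades off against the budget $r$.

Approximation ratios for the average task say little about this trade-off. The ratios proved in [1] are $0.53$ and $1-1/e-o(1)$. In fact, if we give the initial set and each task their own copy of the ground set, the training problem becomes submodular maximization over a partition matroid. The ratio $1-1/e$ is therefore available for every split of the budget [3], including $r=0$.

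Our goal is a guarantee for each task, and here the budget is decisive. Consider a recommender system that shows all users a common list together with a few personal items. A good average is compatible with some users receiving almost nothing. Without personal items, no efficient algorithm can prevent this: maximizing the minimum of many submodular functions admits no positive approximation ratio unless $\mathrm P=\mathrm{NP}$ [4]. If all items are personal, greedy gives every user $1-1/e$. We determine the whole transition between these two cases.

In our scheme, the learned initialization is an *ordered* list. A new task reads the list one element at a time and compares its value with a fixed schedule. It runs a greedy round only when it is about to fall behind. Training chooses the list so that this rarely happens.

**Contributions.** Fix $\theta\in(0,1)$, let $z$ be as in the abstract, and assume for this summary that $l\ge k/2$.

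- We give a deterministic algorithm under which every task reaches a fraction $1-e^{-\theta}$ of its target. If some initial set is within $d$ elements of all targets, no training task needs more than $\theta d+(1+o(1))\ln(m)/z$ greedy rounds. An unseen task needs more than $\theta d+(1+o(1))\ln(1/\delta)/z$ rounds with probability at most $\delta$. Training uses $O(kmn)$ evaluations on a ground set of size $n$, as in [1].
- We prove that both bounds are optimal to leading order, constants included, among all polynomial-time algorithms. This gives the exact threshold $\rho(c)$ for the worst-task version of the problem of [1] when $r=c\ln m$.
- With no assumption that the tasks are similar, we bound the expected number of rounds by $\theta\bar d+O(1/(1-\theta))$, where $\bar d$ is the expected distance to the best initial set. The additive term does not depend on $m$, $n$ or $k$, and its order is optimal.

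### 1.1 Related work

**Meta-Learning.** In continuous domains, Khodak, Balcan and Talwalkar [5] bound performance by the distance between the task optima and a common initialization. Collins, Mokhtari and Shakkottai [6] optimize MAML for the worst task. We study discrete versions of both questions. Earlier discrete work maximizes an average over tasks. This includes [1], its adaptive extension [7], two-stage submodular maximization [8], and personalization with two candidate solutions [9].

**Multi-Objective Submodular Maximization.** Without personalization, Krause et al. [4] bypass their hardness result by multiplying the entire budget by a logarithmic factor. Within the budget, a ratio close to $1-1/e$ was obtained for constant $m$ [10], for $m=o(k/\log^3k)$ [11], and, with loss $\epsilon$, for $k=\Omega(\epsilon^{-3}m\log m)$ [12].

The last two works are the closest to ours. They first select the heavy elements of each objective and then apply a concentration inequality. If these heavy elements are treated as personal, that approach uses $O(\epsilon^{-2}\ln m)$ elements per task for the ratio $1-1/e-\epsilon$ when $d=0$. We show that the correct number is asymptotic to $\ln(m)/(2e\epsilon)$ for small $\epsilon$, and that $O(1/\epsilon)$ suffice on average.

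**Techniques.** Interleaving shared and personal greedy steps is an idea of [1]. The constant $z$ is the Lundberg exponent of ruin theory [13], and our training rule is an instance of the method of pessimistic estimators [14]. The lower bound combines Feige's coverage instances [15], a hidden-set function in the style of Nemhauser and Wolsey [17], and a sampled product in the style of Berman and Schnitger [18]. Poisson laws also govern the hardness of average-value concave coverage problems [19].

## 2 Problem Statement: Meta-Learning with Per-Task Guarantees

**Setup.** Let $V$ be a ground set of size $n$, and let $1\le l\le k\le n$. A *task* is a pair $(f,v)$. The function $f:2^V\to\mathbb R_+$ is monotone and submodular, and is accessed through a value oracle. The *target* $v\ge0$ is attainable with $k$ elements, that is, $f(O)\ge v$ for some $O$ with $|O|\le k$. As in [10], targets are part of the input. We write $\Delta(x|A)=f(A\cup\{x\})-f(A)$.

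Fix $\theta\in(0,1)$. A set $A$ *serves* the task if $f(A)\ge(1-e^{-\theta})v$. As $\theta\to1$, this fraction tends to $1-1/e$.

**Training and test tasks.** We receive training tasks $(f_i,v_i)_{i=1}^m$ and choose a shared set $S_{\rm tr}$ of at most $l$ elements. Each task, whether seen in training or not, then chooses a personal set $T$ such that $S_{\rm tr}\cup T$ serves it. Its *cost* is $N=|T|$.

**Distance to an initial set.** Our benchmark is the number of elements that an optimal completion needs to reach the full target:

$$d_i(S)=\min\{|T|: f_i(S\cup T)\ge v_i\}\le k .$$

The tasks are *$d$-close* if some $S^*$ with $|S^*|=l$ has $d_i(S^*)\le d$ for all $i$. The algorithms of Section 3 know neither $S^*$ nor $d$.

**Task-robust meta-learning.** With a hard budget $r=k-l\ge1$ and no targets, the worst-task version of the problem of [1] is

$$\mathrm{OPT}=\max_{|S|\le l}\ \min_{i\le m}\ \max_{|T_i|\le r} f_i(S\cup T_i). \tag{1}$$

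An algorithm for (1) must output $S$ and all the sets $T_i$.

**Constants.** The function $(1-e^{-z})/z$ decreases from $1$ to $0$ on $(0,\infty)$. Hence there is a unique $z=z(\theta)>0$ with

$$1-e^{-z}=\theta z. \tag{2}$$

It satisfies $z\ge2(1-\theta)$, and $z\sim2(1-\theta)$ as $\theta\to1$. We also set

$$h=\frac{\theta}{l},\qquad \gamma=\frac1{1+h},\qquad \kappa=1+hk .$$

Note that $\kappa<3$ when $l\ge k/2$.

## 3 Algorithms for Meta-Learning with Per-Task Guarantees

A task that postpones personalization may find that only elements of tiny gain remain, and then its deficit takes many rounds to repair. A task that personalizes early may pay for value that the shared elements would have supplied. We first describe a test-time rule that balances these two risks, and then show how to train for it.

### 3.1 Test-Time Algorithm

Algorithm 1 maintains a current set $A$, its *gap* $g=v-f(A)$, and a scheduled gap $G$. It also stores the gain $M$ of the latest greedy element. It keeps the gap below the schedule by a margin proportional to $M$. Ties are broken by a fixed order on $V$.

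> **Algorithm 1: Paced-Greedy**
>
> Input: a task $(f,v)$ and a sequence $x_1,\dots,x_l\in V$.
>
> 1. Set $A=T=\emptyset$, $G=v$ and $M=\max_x\Delta(x|\emptyset)$. Run CatchUp.
> 2. For $j=1,\dots,l$:
>    - *Shared step:* add $x_j$ to $A$ and set $G\leftarrow\gamma G$.
>    - Run CatchUp.
> 3. Return $T$.
>
> CatchUp: while $A$ does not serve the task and $G-g<hkM$:
>
> - *Personal step:* find $x=\arg\max_{x'}\Delta(x'|A)$, set $M\leftarrow\Delta(x|A)$, and add $x$ to $A$ and to $T$.

**Proposition 1.** *For every task and every sequence, the set $\{x_1,\dots,x_l\}\cup T$ serves the task. Moreover, $N=|T|\le k$, and Algorithm 1 uses $O(n(N+1))$ function evaluations.*

Thus the quality guarantee holds even for a task that is unrelated to the training data. Training affects only the cost.

### 3.2 Training Algorithm

Define the *reserve* of a task as

$$u=\frac{G-g}{M}-\kappa,$$

with $u=+\infty$ once the task is served. A personal step is taken exactly when $u<-1$. Let $u(x)$ denote the reserve immediately after a shared step with element $x$.

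For $\lambda\in(0,z)$, put $\mu=\lambda/z$ and define

$$H_\lambda(u)=\begin{cases}e^{-\lambda u},&u\le0,\\ 1-\mu+\mu e^{-zu},&u\ge0,\end{cases}
\qquad
H_0(u)=\begin{cases}-u,&u\le0,\\ (e^{-zu}-1)/z,&u\ge0.\end{cases}$$

The *potential* of a task that has taken $N$ personal steps is

$$\Phi_\lambda(N,u)=e^{\lambda N}H_\lambda(u),\qquad \Phi_0(N,u)=N+H_0(u).$$

The choice $\lambda=0$ controls the mean cost, and a value of $\lambda$ close to $z$ controls the tail.

> **Algorithm 2: Paced Meta-Greedy**
>
> Input: the training tasks and a parameter $\lambda\in[0,z)$.
>
> 1. Run line 1 of Algorithm 1 for every training task.
> 2. For $j=1,\dots,l$:
>    - Choose $x_j=\arg\min_{x\in V}\sum_{i=1}^m\Phi_\lambda(|T_i|,u_i(x))$.
>    - For every task, perform the shared step with $x_j$ and run CatchUp.
> 3. Return $x_1,\dots,x_l$.

Each training task follows exactly the run of Algorithm 1 on the returned sequence. By Proposition 1, training uses $O(kmn)$ evaluations.

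**Theoretical guarantees.** The analysis rests on the following one-step bounds.

**Proposition 2.** *A personal step does not increase the potential of a task. Further, let $|S^*|=l$, let the task have distance at most $d$ from $S^*$, and let $x$ be uniform in $S^*$. Then, before any shared step,*

$$\mathbb E\,H_\lambda(u(x))\le e^{\lambda h(d+\kappa)}(1-\mu)^{-h}H_\lambda(u)\qquad(0<\lambda<z),$$

$$\mathbb E\,H_0(u(x))\le H_0(u)+h\,(d+\kappa+1/z).$$

All proofs appear in the supplementary material. The idea is to measure value in units of $M$. In these units, a random element of $S^*$ pays at most $1$, with some mean $q$. Apart from terms that we account for separately, the schedule charges $\theta q$. Equation (2) makes $e^{-zu}$ nonincreasing in expectation under these two changes, whatever the value of $q$. The unit $M$ changes during the run, but it only decreases, and this can only raise the reserve.

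For $L>0$, define

$$B(d,L)=\theta d+\frac{L+2\ln(1+L)+3}{z}+2\kappa,\qquad \lambda_L=\frac{zL}{L+1}.$$

**Theorem 3.1.** *Algorithm 2 serves every training task. The costs $N_1,\dots,N_m$ satisfy the following bounds.*

*(a) If the tasks are $d$-close and $\lambda=\lambda_L$, then fewer than $e^{-L}m$ tasks have $N_i>B(d,L)$. In particular, for $m\ge2$ and $L=\ln m$,*

$$\max_iN_i\le\theta d+\frac{\ln m+2\ln(1+\ln m)+3}{z}+2\kappa .$$

*(b) For arbitrary tasks and $\lambda=0$,*

$$\frac1m\sum_{i=1}^mN_i\le\theta\min_{|S|=l}\frac1m\sum_{i=1}^md_i(S)+\frac2z+2\kappa .$$

The test-time rule is described by only $l$ elements, so these bounds extend to unseen tasks.

**Theorem 3.2.** *Let the training tasks be i.i.d. from a distribution $p$, and let $\beta,\delta\in(0,1)$. Let $N$ be the cost of Algorithm 1, run with the learned sequence, on a new task from $p$. Each of the following holds with probability at least $1-\beta$ over the training tasks.*

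*(a) Suppose some set of size $l$ is within distance $d$ of almost every task. If $m\ge\frac8\delta\left(l\ln n+\ln\frac1\beta\right)$ and $\lambda=\lambda_{\ln(2/\delta)}$, then*

$$\Pr\big[N>B(d,\ln(2/\delta))\big]\le\delta .$$

*(b) Let $p$ be arbitrary. If $m\ge2k^2\left(l\ln n+\ln\frac2\beta\right)$ and $\lambda=0$, then*

$$\mathbb E\,N\le\theta\min_{|S|=l}\mathbb E_{i\sim p}\,d_i(S)+\frac2z+2\kappa+1 .$$

## 4 Lower Bounds and the Exact Trade-off

We now consider arbitrary randomized value-oracle algorithms. Such an algorithm sees all $m$ tasks at once. It outputs a set $S$ with $|S|\le l$ and personal sets $T_1,\dots,T_m$, chosen in any way.

**Theorem 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix an integer $b\ge1$ and constants $\theta,\epsilon\in(0,1)$ and $c\ge0$. No algorithm with running time $O((n+m)^b)$ achieves any of the following, with probability at least $2/3$, on all $d$-close instances.*

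*(i) With $d=\lceil c\ln m\rceil$: every task is served with $|T_i|\le(1-\epsilon)\big(\theta d+\ln(m)/z\big)$.*

*(ii) With a fixed $\delta<\delta_0(b,\theta,\epsilon)$ and $d=\lceil c\ln(1/\delta)\rceil$: all but at most $5\delta m$ tasks are served with $|T_i|\le(1-\epsilon)\big(\theta d+\ln(1/\delta)/z\big)$.*

*(iii) With $\theta>\theta_0(b)$ and $d=0$: every task is served and $\frac1m\sum_i|T_i|\le10^{-3}/(1-\theta)$.*

*Here $\delta_0>0$ and $\theta_0<1$. The statements hold even when $k=l+d$, all targets are equal, and the guarantee is required only for large $l$ and $m$.*

Part (i) matches Theorem 3.1(a). Part (iii) shows that the term $2/z\le1/(1-\theta)$ in Theorem 3.1(b) has the right order.

Part (ii) matches Theorem 3.2(a). To see this, run a learner and its test-time procedure on the uniform distribution over the $m$ tasks. Suppose that, with confidence $0.9$, its failure probability on a new task is at most $\delta$. By Markov's inequality, it then fails on at most $5\delta m$ tasks with probability at least $0.72$.

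We can now settle Problem (1). By (2), we have $(1-\theta)z=z-1+e^{-z}$, which decreases from $\infty$ to $0$ as $\theta$ increases. For $c>0$, let $\theta_c$ be the unique solution of $(1-\theta)\,z(\theta)=1/c$, and put

$$\rho(c)=1-e^{-\theta_c}.$$

**Corollary 1.** *Fix $c,\epsilon>0$. A deterministic polynomial-time algorithm approximates Problem (1) within $\rho(c)-\epsilon$ whenever $r\ge\max\{c\ln m,\ r_0(c,\epsilon)\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time value-oracle algorithm achieves $\rho(c)+\epsilon$ with probability $2/3$ when $r=\lceil c\ln m\rceil$.*

The algorithm respects both budgets $l$ and $r$ exactly, and it needs no targets. Some values of the threshold are as follows.

| $c=r/\ln m$ | $0.1$ | $1$ | $10$ | $100$ | $\infty$ |
|---|---|---|---|---|---|
| $\rho(c)$ | $0.087$ | $0.367$ | $0.548$ | $0.606$ | $0.632$ |

We have $\rho(c)\sim c$ as $c\to0$, and $\rho(c)=1-\frac1e-\frac{1+o(1)}{e\sqrt{2c}}$ as $c\to\infty$.

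**Remark 1.** The lower bounds concern the number of task-specific elements, which is the budget $k-l$ of [1]. For Algorithm 1, this is also the number of passes over the ground set, up to one. They are not lower bounds on the raw number of evaluations. If all $k$ elements may be task-specific, stochastic greedy [20] uses only $O(n\ln(1/\epsilon))$ evaluations.

## Broader Impact

These results are theoretical. They quantify how much personalization a shared system needs so that no user is poorly served. The protection is relative to the utilities and targets given to the algorithm, and it does not correct a bias in those inputs.

---

# Supplementary Material

## 5 Proof of Proposition 1

Call the task *open* while $A$ does not serve it, that is, while $g>e^{-\theta}v$. Once served, a task stays served, by monotonicity.

The number $M$ is the largest marginal gain at some earlier set contained in $A$. By submodularity, $M\ge\Delta(x|A)$ for all $x$, and $M$ never increases. Let $O$ attain the target with $|O|\le k$. While the task is open,

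$$0<g\le\sum_{x\in O}\Delta(x|A)\le k\max_x\Delta(x|A)\le kM. \tag{3}$$

In particular $M>0$, so the reserve is well defined.

If CatchUp stops with the task open, then (3) gives $G\ge g+hkM\ge(1+h)g$. Equivalently,

$$g\le\gamma G. \tag{4}$$

It follows that an open task always satisfies

$$g\le G. \tag{5}$$

Indeed, (5) holds initially. It is preserved by a personal step, which decreases $g$. It is preserved by a shared step because of (4).

Suppose the task is still open after the last CatchUp. Then (4) gives $g\le\gamma^{l+1}v$. However,

$$(l+1)\ln(1+h)\ge\frac{(l+1)h}{1+h}=\frac{\theta(l+1)}{l+\theta}\ge\theta,$$

so $g\le e^{-\theta}v$, a contradiction. Hence the task is served.

By (3), each personal step multiplies the gap by at most $1-1/k$. After $k$ such steps the gap is at most $v/e$, so $N\le k$. The initialization and each personal step take $O(n)$ evaluations, and each of the $l\le n$ shared steps takes one. ∎

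## 6 Proof of Proposition 2

The potential of a served task is constant, so we may assume that the task is open.

**Properties of $H$.** For every $\lambda\in[0,z)$ we can write $H_\lambda(u)=\psi_\lambda(e^{-zu})$, where

$$\psi_\lambda(s)=\begin{cases}1-\mu+\mu s,&s\le1,\\ s^\mu,&s\ge1\end{cases}\quad(\lambda>0),
\qquad
\psi_0(s)=\begin{cases}(s-1)/z,&s\le1,\\ (\ln s)/z,&s\ge1.\end{cases}$$

These functions are increasing and concave, since the one-sided derivatives agree at $s=1$. Thus $H_\lambda$ is decreasing. Also $H_\lambda\ge1-\mu$ for $\lambda>0$, and $H_0\ge-1/z$.

Differentiation gives $|H_\lambda'|\le\lambda H_\lambda$ for $\lambda>0$, and $|H_0'|\le1$. Hence, for $t\ge0$,

$$H_\lambda(u-t)\le e^{\lambda t}H_\lambda(u),\qquad H_0(u-t)\le H_0(u)+t. \tag{6}$$

We also have

$$H_\lambda(\gamma u)\le(1-\mu)^{-h}H_\lambda(u),\qquad H_0(\gamma u)\le H_0(u)+h/z. \tag{7}$$

For $u\le0$, (7) follows from $\gamma u\ge u$. For $u\ge0$, concavity of $s\mapsto s^\gamma$ gives $H_\lambda(\gamma u)\le H_\lambda(u)^\gamma$, and convexity of $H_0$ gives $H_0(\gamma u)\le\gamma H_0(u)$. Now (7) follows from $1-\gamma\le h$ and the lower bounds on $H_\lambda$ and $H_0$.

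**Personal steps.** Such a step starts from $u<-1$ and gains some $M'\in(0,M]$. If it serves the task, the new reserve is $+\infty$. Otherwise, by (5), the new reserve is

$$\frac{G-g+M'}{M'}-\kappa\ge\frac{G-g}{M}+1-\kappa=u+1 .$$

Since $u+1<0$, we have $\Phi_\lambda(N+1,u+1)=\Phi_\lambda(N,u)$ for every $\lambda\in[0,z)$. So the potential does not increase.

**Shared steps.** Put $w(x)=\Delta(x|A)/M\in[0,1]$, and let $q=\mathbb E\,w(x)$ for $x$ uniform in $S^*$. Choose $T^*$ with $|T^*|\le d$ and $f(S^*\cup T^*)\ge v$. Then

$$g\le\sum_{x\in S^*}\Delta(x|A)+\sum_{x\in T^*}\Delta(x|A)\le(lq+d)M .$$

A shared step leaves $M$ unchanged. Using $1-\gamma\le h$ and $hl=\theta$, we get

$$\begin{aligned}
u(x)&\ge\frac{\gamma G-g+\Delta(x|A)}{M}-\kappa\\
&=\gamma u-(1-\gamma)\Big(\kappa+\frac gM\Big)+w(x)\\
&\ge\gamma u-h(d+\kappa)+\big(w(x)-\theta q\big).
\end{aligned} \tag{8}$$

The first line is an equality unless the step serves the task.

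By convexity of the exponential on $[0,1]$ and by (2),

$$\mathbb E\,e^{-zw(x)}\le1-q(1-e^{-z})=1-\theta zq\le e^{-\theta zq}.$$

Thus $\mathbb E\,e^{-z(w(x)-\theta q)}\le1$. Since $\psi_\lambda$ is concave and increasing, Jensen's inequality and (8) give

$$\mathbb E\,H_\lambda(u(x))\le H_\lambda\big(\gamma u-h(d+\kappa)\big)$$

for every $\lambda\in[0,z)$. Applying (6) and then (7) proves both bounds. ∎

## 7 Proof of Theorem 3.1

Every task is served by Proposition 1. By (5), the initial reserve is at least $-\kappa$. So the initial potential of a task is at most $e^{\lambda\kappa}$ if $\lambda>0$, and at most $\kappa$ if $\lambda=0$. Algorithm 2 minimizes the total potential over $x\in V$. It therefore does at least as well as a uniform element of any fixed set $S^*$.

**(a)** Let $S^*$ witness that the tasks are $d$-close. Applying Proposition 2 to all personal steps and to the $l$ shared steps gives

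$$(1-\mu)\sum_{i=1}^me^{\lambda N_i}\le m\,e^{\lambda\kappa}\,e^{\lambda\theta(d+\kappa)}(1-\mu)^{-\theta}.$$

Since $\theta<1$,

$$\frac1m\sum_{i=1}^me^{\lambda(N_i-\theta d-2\kappa)}\le(1-\mu)^{-2}. \tag{9}$$

For $\lambda=\lambda_L$, the right side is $(1+L)^2$. Using $\ln(1+L)\le L$, we have

$$\frac{L}{L+1}\big(L+2\ln(1+L)+3\big)\ge L+2\ln(1+L).$$

Hence each task with $N_i>B(d,L)$ contributes more than $e^L(1+L)^2$ to the sum in (9). There are fewer than $e^{-L}m$ such tasks.

**(b)** For any $S^*$ of size $l$, the second bound of Proposition 2 gives

$$\sum_{i=1}^m\Big(N_i-\frac1z\Big)\le m\kappa+\theta\sum_{i=1}^m\Big(d_i(S^*)+\kappa+\frac1z\Big).$$

Divide by $m$ and minimize over $S^*$. ∎

## 8 Proof of Theorem 3.2

There are $n^l$ sequences. For each of them, the cost of Algorithm 1 is a fixed function of the task, with values in $[0,k]$.

**(a)** Let $B=B(d,\ln(2/\delta))$, and consider a sequence with $\Pr[N>B]>\delta$. By the Chernoff bound, the probability that at most $\delta m/2$ training tasks have $N_i>B$ is at most $e^{-\delta m/8}\le\beta n^{-l}$. So, with probability at least $1-\beta$, this happens for no such sequence.

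By Theorem 3.1(a), the learned sequence has fewer than $\delta m/2$ training tasks with $N_i>B$. It therefore satisfies $\Pr[N>B]\le\delta$.

**(b)** For a variable in $[0,k]$, Hoeffding's inequality bounds the probability of a one-sided deviation of $1/2$ in the sample mean by $e^{-m/(2k^2)}\le\beta/(2n^l)$. Apply this to the cost of each sequence. Apply it also to $d_i(S^*)$, where $S^*$ minimizes the expected distance. A union bound and Theorem 3.1(b) complete the proof. ∎

## 9 Proof of Theorem 4.1

We use Feige's theorem [15], in the form stated in [16, Section 4.2].

**Theorem A.** *For every $\eta>0$ there are constants $s_0$ and $D$ for which the following problem is NP-hard. We are given an integer $l$, a set $\Omega$ of $s_0l$ points, and a family $\mathcal U$ of $s_0$-element subsets of $\Omega$. Every point lies in exactly $D$ of the sets. We must distinguish two cases.*

- *YES: some $l$ of the sets partition $\Omega$.*
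- *NO: for every $j\le l$, any $j$ sets leave at least a fraction $(1-1/l)^j-\eta$ of $\Omega$ uncovered.*

Note that $|\mathcal U|=Dl$. Instances with bounded $l$ have bounded size, so we may assume that $l$ is large. All $o(1)$ terms below refer to $l\to\infty$.

### 9.1 A lower bound on a lower tail

The following lemma is a uniform form of Cramér's change-of-measure argument.

**Lemma 1.** *Let $\alpha,\zeta\in(0,1)$ and $I=1-\alpha+\alpha\ln\alpha$. There is $R_0=R_0(\zeta)$ with the following property. Let $X\ge0$ take finitely many values, and suppose that*

$$\mathbb E\,e^{-sX}\ge\exp(e^{-s}-1-\zeta/3)\qquad\text{for all }s\ge0. \tag{10}$$

*Then the sum $Y$ of $R\ge R_0$ independent copies of $X$ satisfies*

$$\Pr[Y\le(\alpha+\zeta)R]\ge e^{-(I+\zeta)R}.$$

*Proof.* Letting $s\to\infty$ in (10) gives $\Pr[X=0]\ge e^{-2}$. Hence $\Lambda(s)=\alpha s+\ln\mathbb E\,e^{-sX}$ tends to infinity with $s$. Fix a minimizer $s\ge0$ of $\Lambda$. Since $\min_t(\alpha t+e^{-t}-1)=-I$, (10) gives $\Lambda(s)\ge-I-\zeta/3$.

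Let $Q$ be the product law under which each copy of $X$ has density $e^{-sX}/\mathbb E\,e^{-sX}$ relative to its original law. We have $\Lambda'(s)=\alpha-\mathbb E_QX$. Optimality gives $\Lambda'(s)\ge0$ and $s\Lambda'(s)=0$. Therefore

$$\mathbb E_QX\le\alpha,\qquad \mathbb E_Q[sX]=s\alpha .$$

Moreover, $\mathbb E_Q[(sX)^2]\le e^2\sup_{t\ge0}t^2e^{-t}=4$.

Let $\mathcal E$ be the event that $Y\le(\alpha+\zeta)R$ and $sY\ge(s\alpha-\zeta/3)R$. By the inequalities of Markov and Chebyshev,

$$Q(\mathcal E)\ge\frac{\zeta}{\alpha+\zeta}-\frac{36}{\zeta^2R}\ge\frac\zeta2-\frac{36}{\zeta^2R}\ge e^{-\zeta R/3}$$

for $R\ge R_0(\zeta)$. Changing back to the original law,

$$\Pr[\mathcal E]=(\mathbb E\,e^{-sX})^R\ \mathbb E_Q[e^{sY}\mathbf 1_{\mathcal E}]\ge e^{R\Lambda(s)-\zeta R/3}\,Q(\mathcal E)\ge e^{-(I+\zeta)R}.$$

This proves the lemma. ∎

### 9.2 The reduction

Suppose that an algorithm $\mathcal A$ has one of the three guarantees. We use it to decide the problem of Theorem A with bounded error.

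The construction depends on $\eta$, a constant integer $C\ge2$, and integers $R,d=O(\ln l)$. The value of $d$ is given by the theorem, and the others are chosen in Section 9.4. Set

$$m=l^C,\qquad y=8b+8+C,\qquad K=R+d-2y,\qquad a=1-1/K .$$

Our choices will ensure that $K\ge2$.

The ground set is $V=\mathcal U\times\{1,\dots,m\}$, so it contains $m$ copies of each set in $\mathcal U$. For large $l$ we have $n+m\le m^2$. We take $k=l+d$, and every task has target $v=1-1/K$.

For each task $i$, draw $R$ independent uniform points $\omega_{i1},\dots,\omega_{iR}\in\Omega$. Let $V_i\subseteq V$ consist of all copies of the sets that contain at least one of these points. Define the *public* function

$$\bar f_i(A)=\min\{1-a^{|A\cap V_i|},\ v\}.$$

Suppose that $\bar f_i(A)\ge(1-e^{-\theta})v$. Then $a^{|A\cap V_i|}\le e^{-\theta}+1/K\le e^{-\theta+e/K}$. Since $a\ge e^{-1/(K-1)}$, we obtain $|A\cap V_i|\ge(K-1)(\theta-e/K)$, and hence

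$$|A\cap V_i|\ge\theta K-4. \tag{11}$$

The decision procedure runs $\mathcal A$ on the public functions and rejects if $\mathcal A$ exceeds its time bound. It accepts if the output meets the claimed guarantee when "task $i$ is served" is replaced by "(11) holds for $A=S\cup T_i$". The procedure runs in polynomial time.

### 9.3 YES instances are accepted

We construct a $d$-close instance that $\mathcal A$ cannot distinguish from the public one. Let $Z\subseteq V$ contain each element independently with probability $m^{-1/2}$, and call its elements *hidden*. Define

$$\varphi(t)=\begin{cases}a^t,&t\le y,\\ a^y\max\{0,\ 1-(t-y)/K\},&t\ge y,\end{cases}$$

$$f_i(A)=\min\Big\{1-a^{|(A\cap V_i)\setminus Z|}\,\varphi(|A\cap V_i\cap Z|),\ v\Big\}.$$

**The functions are monotone and submodular.** The differences $\varphi(t)-\varphi(t+1)$ equal $a^t/K$ for $t<y$, then $a^y/K$ for $y\le t<y+K$, and then $0$. So they are nonnegative and nonincreasing.

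Suppose that $A\cap V_i$ has $s$ non-hidden and $t$ hidden elements. Before truncation at $v$, a new element of $V_i$ gains $a^s\varphi(t)/K$ if it is not hidden, and $a^s(\varphi(t)-\varphi(t+1))$ if it is hidden. Both gains are nonnegative and nonincreasing in $s$ and $t$. Elements outside $V_i$ gain nothing. Finally, truncating a monotone submodular function at a constant preserves both properties.

**The tasks are $d$-close with probability $1-o(1)$.** Fix $l$ sets that partition $\Omega$. The number of hidden copies of a set is binomial with mean $\sqrt m\ge l$. By the Chernoff bound, with probability $1-o(1)$ every set has at least $d+1$ hidden copies. Let $S^*$ contain one hidden copy of each part.

Given the earlier points of a task, the next point falls into an already occupied part with probability at most $R/l$. So the $R$ points occupy fewer than $R-y$ parts with probability at most $(R^2/l)^y$. This is $o(1/m)$ because $y>C$.

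Thus, with probability $1-o(1)$, every task has $|S^*\cap V_i|\ge R-y$. Adding $d$ further hidden copies of one occupied part gives at least $R-y+d=K+y$ hidden elements of $V_i$. Then $\varphi=0$, and the value is $v$. This also shows that the target is attainable with $k$ elements.

**The two runs coincide with probability $1-o(1)$.** Bernoulli's inequality gives $\varphi(t)\le a^t$, so $\bar f_i\le f_i\le v$. The two functions agree on $A$ if $|A\cap V_i\cap Z|\le y$. They also agree if $|A\cap V_i|\ge K\ln K$, since then $\bar f_i(A)=v$. For a pair $(i,A)$ chosen independently of $Z$, it follows that

$$\Pr[f_i(A)\ne\bar f_i(A)]\le\big(m^{-1/2}K\ln K\big)^y\le m^{-y/4}\le m^{-2b-2}.$$

The run of $\mathcal A$ on the public functions is independent of $Z$. Take a union bound over its $O(m^{2b})$ queries and its $m$ final sets $S\cup T_i$. With probability $1-o(1)$, the public and hidden functions agree on all of them. In that case, the run on $(f_i)$ with the same random bits is identical, and every task that it serves satisfies (11).

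Hence the procedure accepts with probability at least $2/3-o(1)$.

### 9.4 NO instances are rejected

Any output $S$ determines a sequence $U_1,\dots,U_l$ in $\mathcal U$: list the sets whose copies lie in $S$, with multiplicity, and pad arbitrarily. There are $(Dl)^l$ such sequences. For a given sequence, put

$$X(\omega)=|\{j:\omega\in U_j\}|,\qquad Y_i=\sum_{t=1}^RX(\omega_{it}).$$

Then $|S\cap V_i|\le Y_i$. So if (11) holds for $S\cup T_i$, then

$$|T_i|\ge\theta d+\theta R-Y_i-2y-4. \tag{12}$$

For a fixed sequence, the variables $Y_i$ are i.i.d. For a uniform point $\omega$, we have $\mathbb E X=1$.

**Parts (i) and (ii).** In (i), let $L=\ln m$ and $C=\lceil8/\epsilon\rceil$. In (ii), let $L=\ln(1/\delta)$ and $C=2$. In both cases we may take $L$ as large as needed in terms of $b$, $\theta$ and $\epsilon$.

Put $\alpha=e^{-z}$. By (2),

$$I=1-\alpha+\alpha\ln\alpha=z(\theta-\alpha)\in(0,1).$$

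Choose

$$\zeta=\frac{\epsilon I}{8\max\{1,z\}},\qquad R=\Big\lceil\frac{(1-\epsilon/2)L}{I}\Big\rceil,$$

and choose $\eta>0$ with $1-2e\eta\ge e^{-\zeta/3}$.

We check (10) for a fixed sequence. Keep each $U_j$ independently with probability $t=1-e^{-s}$, and let $J$ be the number kept. A point $\omega$ is left uncovered with probability $e^{-sX(\omega)}$. The NO property then gives, for large $l$ and all $s\ge0$,

$$\mathbb E\,e^{-sX}\ge\mathbb E(1-1/l)^J-\eta=(1-t/l)^l-\eta\ge e^{-t}-2\eta\ge e^{-t-\zeta/3}.$$

By Lemma 1, for large $L$,

$$\Pr[Y_i\le(\alpha+\zeta)R]\ge e^{-(I+\zeta)R}\ge p_0:=e^{-(1-\epsilon/4)L}.$$

Call task $i$ *bad* for the sequence if $Y_i\le(\alpha+\zeta)R$. By the Chernoff bound, with probability at least $1-(Dl)^le^{-mp_0/8}$, every sequence has at least $mp_0/2$ bad tasks.

In (i), we have $mp_0=m^{\epsilon/4}\ge l^2$. In (ii), $mp_0$ is a constant multiple of $l^2$, and $p_0/2>5\delta$ for small $\delta$. So, with probability $1-o(1)$, every sequence has a bad task in case (i), and more than $5\delta m$ bad tasks in case (ii).

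By (12), a bad task that satisfies (11) has

$$\begin{aligned}
|T_i|&\ge\theta d+\Big(\frac Iz-\zeta\Big)R-2y-4\\
&\ge\theta d+\Big(1-\frac{5\epsilon}8\Big)\frac Lz-2y-4\\
&>(1-\epsilon)\Big(\theta d+\frac Lz\Big)
\end{aligned}$$

for large $L$. Hence the procedure rejects with probability $1-o(1)$.

**Part (iii).** Take $C=2$, $\eta=0.03$ and $R=\lfloor(1-\theta)^{-2}\rfloor$. Then $\theta R\ge R-\sqrt R$.

For a fixed sequence and large $l$, the NO property gives $\Pr[X=0]\ge1/3$. Using auxiliary randomness, define $\chi\in\{0,1\}$ such that $\Pr[\chi=0]=1/3$ and $X=0$ whenever $\chi=0$. Since $\mathbb EX=1$, we have $\mathbb E[X\mid\chi]=\frac32\chi$.

Let $Y'$ be a sum of $R$ independent copies of $\frac32\chi$. It has mean $R$ and variance $R/2$. By Jensen's inequality,

$$\mathbb E(\theta R-Y_i)_+\ge\mathbb E(\theta R-Y')_+\ge\sqrt R\ \Pr[Y'\le R-2\sqrt R]\ge0.002\sqrt R$$

for large $R$. The last step uses the central limit theorem: a standard normal variable is below $-2\sqrt2$ with probability greater than $0.0023$.

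Here $R$ is a constant and $m=l^2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every sequence satisfies

$$\frac1m\sum_i(\theta R-Y_i)_+\ge0.002\sqrt R-1 .$$

If all tasks satisfy (11), then (12) and $|T_i|\ge0$ give

$$\frac1m\sum_i|T_i|\ge0.002\sqrt R-2y-5>\frac{10^{-3}}{1-\theta}$$

for $\theta>\theta_0(b)$. Again the procedure rejects with probability $1-o(1)$.

In each of the three cases we have decided an NP-hard problem with bounded error in polynomial time. This contradicts $\mathrm{NP}\not\subseteq\mathrm{BPP}$. ∎

## 10 Proof of Corollary 1

**Algorithm.** Choose $\theta<\theta_c$ and $\epsilon'>0$ such that $(1-e^{-\theta})/(1+\epsilon')\ge\rho(c)-\epsilon$.

If $r\ge\theta k$, take $S=\emptyset$ and run $r$ greedy rounds on each task. Every task can attain $\mathrm{OPT}$ with $k$ elements, so it obtains at least $(1-e^{-r/k})\mathrm{OPT}\ge(1-e^{-\theta})\mathrm{OPT}$.

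Otherwise $l>(1-\theta)k$, and so $\kappa\le1/(1-\theta)$. Put $L=r/c\ge\ln m$. Since $\theta<\theta_c$, we have $\theta+1/(cz)<1$. Therefore

$$B(r,L)=\Big(\theta+\frac1{cz}\Big)r+O_{c,\theta}(\ln r)\le r$$

for $r\ge r_0(c,\epsilon)$. For any common target $v\le\mathrm{OPT}$, the tasks are $r$-close. By Theorem 3.1(a), Algorithm 2 with $\lambda=\lambda_L$ then serves every task with at most $r$ personal elements.

It remains to find the target. Let $v_0=\min_i\max_xf_i(\{x\})$. Then $v_0\le\mathrm{OPT}\le kv_0$, and the case $v_0=0$ is trivial. Run Algorithm 2 for each target $v_0(1+\epsilon')^j\le kv_0$. Discard a run if an open task has $M=0$, if a task takes more than $r$ personal steps, or if a task ends unserved. No run with $v\le\mathrm{OPT}$ is discarded. The remaining run with the largest target therefore gives every task at least $(1-e^{-\theta})\mathrm{OPT}/(1+\epsilon')$.

**Hardness.** Suppose that an algorithm achieves $\rho(c)+\epsilon$. Choose $\theta\in(\theta_c,1)$ with $1-e^{-\theta}\le\rho(c)+\epsilon$. Consider an instance of Theorem 4.1(i) with common target $v$, and set $r=d=\lceil c\ln m\rceil$. Then $\mathrm{OPT}\ge v$, so the algorithm serves every task with at most $r$ personal elements.

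Since $\theta>\theta_c$, we have $\theta+1/(cz)>1$. Hence $r\le(1-\epsilon'')(\theta d+\ln(m)/z)$ for some constant $\epsilon''>0$ and all large $m$. This contradicts Theorem 4.1(i). ∎
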